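\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\er}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oD}{\overline{D}}

\title{The cost of a hard emission cap\\ when electricity producers maximize market share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We design carbon markets for electricity producers who maximize their sales and may not bid below cost. Among all designs that keep marginal cost bidding dominant whoever owns the plants, we determine the least worst-case emissions compatible with a given welfare guarantee. The value is explicit for each fleet and is attained by nested quotas on output. Optimality is proved for one market whose demand is inelastic up to a price ceiling, and, when full welfare is required, for any number of markets with arbitrary demands and enough emission-free capacity to cover their peaks. In one market with a hard cap, the best fraction of optimal welfare that can be guaranteed over all fleets and demands is exactly $1/(1+\ln R)$, where $R$ is the ratio of the extreme positive emission rates. A design that knows the owners can guarantee $1-1/\sqrt2$, whatever the rates and the number of markets. No constant above $1/2$ is possible, and $1/2$ is attained when electricity prices are exogenous.

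\medskip
\noindent AMS 2020 Subject Classifications 91A80, 91B03, 91B26.
\end{abstract}

\section{Introduction}

This paper asks how a regulator should enforce a cap on CO$_2$ emissions when electricity producers compete for market share, and how much welfare must be given up to do so.

The model of behavior comes from Bossy, Ma\"izi and Pourtallier \cite{BMP,BMP2}. Each producer maximizes the volume it sells and never asks less than its marginal cost. On a uniform price power market, asking the marginal cost is then a dominant strategy, and all Nash equilibria give the same shares \cite[Proposition 3.2]{BMP}. The stated purpose of these authors is the design of a carbon market that reduces emissions. They couple the power market to one particular allowance auction and study its equilibrium prices under complete information, mainly for producers with a single plant. The question of the best design is left open.

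A carbon tax only shifts costs. It preserves dominance, but lets emissions vary with costs that the regulator does not know. A cap controls emissions, but it destroys dominance. Indeed, a tonne of CO$_2$ yields more electricity in a gas plant than in a coal plant, so a producer who owns both may sell more by withholding the coal plant, however cheap it is. Almost all the welfare can be lost in this way (Example~\ref{ex}).

We optimize over all the designs that preserve dominance. Our benchmark is the best dispatch, under a cap $\omega$, of a regulator who knows the costs. The answer depends on whether the design may use the ownership of the plants.

A \emph{unit design} must preserve dominance for every ownership, as the ordinary merit order does. We define an explicit number $\Gamma(\omega)$ and show that nested quotas on output secure a fraction $\alpha$ of the benchmark welfare with emissions at most $\alpha\Gamma(\omega)$. We then prove that no unit design does better (Theorem~\ref{thm:unit}). The lower bound holds for every $\alpha$ in one market whose demand is inelastic up to a price ceiling. For $\alpha=1$, it holds for any number of markets and any demands, provided emission-free capacity can cover each peak. It has two consequences.
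\begin{itemize}
\item In one market, a hard cap costs a factor $1+\ln R$ in welfare in the worst case, where $R$ is the ratio of the extreme positive emission rates.
\item In the second setting, with costs free to vary between hours, a cap cannot be pooled over hours without loss. A unit design that always matches the benchmark emits, in the worst case, as much as if each hour had been granted the whole cap.
\end{itemize}

A \emph{portfolio design} knows who owns what. We construct one that never exceeds the cap and secures a fraction $1-1/\sqrt2$ of the benchmark, for any rates, any demands and any number of markets under a common cap. Each producer pays a carbon tax computed from the bids of its rivals, unless one producer is large enough to be served alone. No constant above $1/2$ can be guaranteed. When electricity prices are exogenous, the best guarantee is exactly $R/(2R-1)$ (Theorem~\ref{thm:port}).

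Most strategic models of carbon markets assume profit maximization (see \cite{GIL} for allowance auctions, and \cite{BGJV} for a cap placed in the dispatch problem). Bidders who maximize value under a financial constraint are studied in \cite{FB,GS}. The closest work concerns knapsacks whose items belong to agents who may hide them \cite{CGL,FJ,CKK}. There the agents maximize the same value as the designer, and the fractional optimum is a usable starting point. Here they maximize volume while the designer maximizes surplus, and they also compete for demand. Agents do maximize size in the funding games of \cite{BN}, but each submits a single request.

Several of our tools are classical. The quota auction is a greedy algorithm on a polymatroid \cite{Ed}, and its monotonicity is a form of substitutability and of the law of aggregate demand \cite{HM}. Replacing a constraint by a matroid is proposed in \cite{Mi} and studied in \cite{dVV}; our lower bound applies to arbitrary designs. Nested limits, and the sum that appears in \eqref{eq:harm}, also arise in online booking \cite{BQ}. Prices computed from rivals' bids are used in \cite{GHKSW}, and a large agent is treated separately in \cite{CGL,CKK}.

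Section~\ref{sec:model} describes the markets and the admissible designs. Section~\ref{sec:power} treats a power market with quotas, Section~\ref{sec:unit} unit designs, and Section~\ref{sec:port} portfolio designs. Two proofs are given in the Appendix.

\section{Markets and coupling rules}\label{sec:model}

\subsection{Electricity markets}

There are $H$ electricity markets, which stand for hours or for unconnected zones. At price $p$, the buyers of market $h$ accept a quantity $D_h(p)$.

\begin{assumption}\label{ass:demand}
Each $D_h:\er^+\to\er^+$ is non-increasing, left continuous, right continuous at $0$, and zero for large $p$. Its peak $\oD_h=D_h(0)$ is positive.
\end{assumption}

The buyers' value for a volume $Q$ is $U_h(Q)=\int_0^\infty\min\{Q,D_h(p)\}\,dp$. This function is concave and vanishes at $0$. Its left derivative at $Q>0$ is the length of $\{p: D_h(p)\ge Q\}$. Hence
\begin{equation}\label{eq:slope}
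Q\mapsto U_h(Q)-pQ\quad\text{is non-decreasing on }[0,D_h(p)]\text{ and, if }p>0,\text{ strictly decreasing on }[D_h(p),\infty).
\end{equation}

The finite set $N$ of production units is partitioned into sets $M_h$, one per market. Unit $i$ has a public capacity $\kappa_i>0$, a public emission rate $e_i\ge0$ and a private marginal cost $c_i\geq0$. Every cost vector is possible. A plant that operates in several hours counts as several units, each with its own cost.

We write $q(S)=\sum_{i\in S}q_i$. A \emph{dispatch} is a vector $q$ with $0\le q\le\kappa$ and $q(M_h)\le\oD_h$ for all $h$. Its emissions are $e\cdot q$, and its welfare at costs $b$ is
\[
W_b(q)=\sum_h U_h(q(M_h))-b\cdot q .
\]
The function $W_b$ is concave and subadditive, and $W_b(0)=0$.

A dispatch is \emph{viable} for $b$ if $q(M_h)\le D_h(b_i)$ for each $i\in M_h$ with $q_i>0$. The buyers then accept a price that covers the cost of every running unit, and $W_b(q)\ge0$ by \eqref{eq:slope}. Viability is preserved when $q$ or $b$ decreases. All the designs we construct return viable dispatches or averages of viable dispatches, so they need no subsidy.

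\subsection{Carbon cap}

We assume that some unit emits. Let $\eta_1>\dots>\eta_m$ be the distinct positive emission rates, and put $\eta_{m+1}=0$ and $R=\eta_1/\eta_m$. The sets
\[
N_{h,k}=\{i\in M_h:\ e_i\ge\eta_k\},\qquad k=1,\dots,m,
\]
increase with $k$, and
\begin{equation}\label{eq:layers}
e\cdot q=\sum_{h}\sum_{k=1}^m(\eta_k-\eta_{k+1})\,q(N_{h,k}).
\end{equation}
For a cap $\omega>0$ common to all markets, the benchmark is
\[
V_b(\omega)=\max\{W_b(q):\ q\text{ a dispatch},\ e\cdot q\le\omega\}.
\]
This is the welfare of a perfectly competitive allowance market.

\subsection{Designs for the coupled markets}

Producers $j=1,\dots,J$ own portfolios $S_j$ that partition $N$. As in \cite{BMP}, producer $j$ submits asks $b_i\ge c_i$ for $i\in S_j$, and maximizes its sales $q(S_j)$.

A \emph{design} is any map $\varphi$ from ask profiles $b\in(\er^+)^N$ to dispatches. It may depend on all the public data, and no regularity is assumed. We write $\varphi(b;S)=\sum_{i\in S}\varphi_i(b)$. Marginal cost bidding is dominant for the owner of $S$, whatever its costs, if and only if
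\begin{equation}\label{eq:dom}
\varphi(b';S)\le\varphi(b;S)\quad\text{whenever }b'\ge b\text{ and }b'=b\text{ outside }S.
\end{equation}

\begin{definition}
A design is a \emph{portfolio design} if \eqref{eq:dom} holds for $S_1,\dots,S_J$, and a \emph{unit design} if it holds for every $S\subset N$. It is \emph{$(\alpha,\omega)$-efficient} if $W_b(\varphi(b))\ge\alpha V_b(\omega)$ for all $b$. Its \emph{emission level} is $\cE(\varphi)=\sup_b e\cdot\varphi(b)$. It \emph{enforces} the cap $\Omega$ if $\cE(\varphi)\le\Omega$.
\end{definition}

Thus the emission level is respected whatever the producers do, and the welfare guarantee holds when they bid their costs. A unit design is needed when the clearing ignores ownership, or when cartels maximize their joint sales.

\begin{remark}\label{rem:rev}
Our lower bounds also cover indirect and random mechanisms, such as separate allowance auctions with penalties, by the revelation argument of \cite{GL}. Suppose that the admissible actions of a unit shrink as its cost rises. Suppose also that each unit has a strategy, a function of its own cost, and that these strategies form a Nash equilibrium for all costs and all ownerships. An owner may always imitate higher costs, so the expected equilibrium dispatch is a unit design. Its emissions are the expected emissions, and by concavity its welfare is at least the expected welfare. The same argument applies to a fixed ownership. It does not cover strategies that depend on rivals' costs.
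\end{remark}

\begin{example}\label{ex}
Consider the design that maximizes $W_b$ under the cap $\Omega$. Take one market with ample demand at price $1$ and none above. A single producer owns two large units, with rates $R>1$ and $1$, and costs $0$ and $1-\varepsilon$. For small $\varepsilon$ the benchmark runs the first unit and has welfare $\Omega/R$. By asking more than $1$ for that unit, the producer sells $\Omega$. This is the largest possible volume, and it requires running the second unit alone. Every equilibrium therefore has welfare $\varepsilon\Omega$, even if $R$ is close to $1$.
\end{example}

\section{Equilibrium and design analysis}

\subsection{Equilibrium on a power market with quotas}\label{sec:power}

\begin{definition}[The quota auction]
Fix quotas $G_{h,k}\in[0,\infty]$ on the volumes $q(N_{h,k})$. In each market, take the units by increasing ask, with ties broken in a fixed order. Unit $i$ sells the largest quantity allowed by its capacity, by what remains of each quota that contains it, and by the unserved part of $D_h(b_i)$.
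\end{definition}

With infinite quotas this is the usual \emph{merit order}. The next proposition shows that nested quotas preserve the dominance and the uniqueness of shares found in \cite{BMP}.

\begin{proposition}\label{prop:quota}
Let $\varphi$ be a quota auction.
\begin{itemize}
\item[(i)] $\varphi(b)$ is viable for $b$, and it maximizes $W_b$ among the dispatches that meet the quotas.
\item[(ii)] If $b'\ge b$, then $\varphi(b';N)\le\varphi(b;N)$, and $\varphi_i(b')\ge\varphi_i(b)$ for each $i$ with $b_i'=b_i$. In particular, $\varphi$ is a unit design.
\item[(iii)] For any ownership and any costs, marginal cost bidding is dominant and is a strong Nash equilibrium. Every pure Nash equilibrium gives each producer $j$ the same sales $\varphi(c;S_j)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:quota}. By (i), the auction can be settled at the Lagrange multipliers of the quotas. These act as the prices of $m$ grades of permits, measured in MWh. A unit of rate $\eta_l$ needs, for each MWh, one permit of every grade $k\ge l$.

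\subsection{Coupled market design with unit bids}\label{sec:unit}

The main result of this section is the exact emission level of the best unit design. We first construct a design, and then find one cost profile at which every competing design emits nearly as much.

Let $F_{h,k}(\omega)$ be the largest volume that the units of $N_{h,k}$ can sell under the cap:
\[
F_{h,k}(\omega)=\max\{q(N_{h,k}):\ q\text{ a dispatch},\ e\cdot q\le\omega\}.
\]
It is found by filling these units from the cleanest upward, until the cap, the peak or the capacity is reached. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\omega)=\sum_h\sum_{k=1}^m(\eta_k-\eta_{k+1})\,F_{h,k}(\omega).
\end{equation}
In view of \eqref{eq:layers}, these are the emissions of a dispatch that would reach all the maxima at once.

\subsubsection*{Upper bound through quotas}

\begin{lemma}\label{lem:up}
For $\alpha\in(0,1]$, the auction with quotas $G_{h,k}=\alpha F_{h,k}(\omega)$ is $(\alpha,\omega)$-efficient and has emission level at most $\alpha\Gamma(\omega)$.
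\end{lemma}

\begin{proof}
The emission bound follows from \eqref{eq:layers}. If $q$ attains $V_b(\omega)$, then $\alpha q$ meets the quotas. Proposition~\ref{prop:quota}(i) and concavity give $W_b(\varphi(b))\ge W_b(\alpha q)\ge\alpha V_b(\omega)$.
\end{proof}

\subsubsection*{Lower bound through a single cost profile}

\begin{assumption}\label{ass:lower}{\bf For the lower bound.} One of the following holds.
\begin{itemize}
\item[(a)] $H=1$, $\alpha\in(0,1]$, and the demand equals $\oD_1$ up to a price ceiling $v>0$ and vanishes above it.
\item[(b)] $H$ and the demands are arbitrary, $\alpha=1$, and in each market $h$ the emission-free units have total capacity at least $\oD_h$.
\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:low}
Under Assumption~\ref{ass:lower}, every $(\alpha,\omega)$-efficient unit design satisfies $\cE(\varphi)\ge\alpha\Gamma(\omega)$.
\end{lemma}

\begin{proof}
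Let $\varepsilon\in(0,1)$. Let $v$ be the price ceiling in case (a), and any positive number in case (b). Consider the costs
\[
c_i=v(1-\varepsilon^l)\ \text{ if }e_i=\eta_l,\ l\le m,\qquad c_i=v\ \text{ if }e_i=0 .
\]
Fix $h$ and $k$, and write $F=F_{h,k}(\omega)$. Let $S=N_{h,k}\cup(N\setminus M_h)$, and define
\[
b_i=v(1-\varepsilon^k)\ \text{ on }N_{h,k},\qquad b_i=v\ \text{ outside }M_h,\qquad b_i=c_i\ \text{ outside }S .
\]
Then $b\ge c$. With $y=\varphi(b)$, dominance gives
\begin{equation}\label{eq:claim}
\varphi(c;S)\ge y(S).
\end{equation}
Put $\sigma_g(Q)=U_g(Q)-vQ$. The margin $v-b_i$ equals $v\varepsilon^k$ on $N_{h,k}$, is at most $v\varepsilon^{k+1}$ on the rest of $M_h$, and is zero elsewhere. Hence
\begin{equation}\label{eq:Wy}
W_b(y)\le\sum_g\sigma_g(y(M_g))+v\varepsilon^k\big(y(N_{h,k})+\varepsilon\oD_h\big).
\end{equation}

\emph{Case (a).} Here $\sigma_1$ vanishes on $[0,\oD_1]$, $S=N_{1,k}$, and $V_b(\omega)\ge v\varepsilon^kF$. Efficiency, \eqref{eq:Wy} and \eqref{eq:claim} yield
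\[
\varphi(c;N_{1,k})\ge\alpha F-\varepsilon\oD_1 .
\]

\emph{Case (b).} By \eqref{eq:slope}, $\sigma_g$ reaches its maximum $\sigma_g^*$ at $D_g(v)$. Produce $F'=\min\{F,D_h(v)\}$ from $N_{h,k}$ within the cap, and use emission-free units to bring each market $g$ to the volume $D_g(v)$. This shows that $V_b(\omega)\ge\sum_g\sigma_g^*+v\varepsilon^kF'$. Efficiency and \eqref{eq:Wy} give
\[
\sum_g\big[\sigma^*_g-\sigma_g(y(M_g))\big]+v\varepsilon^kF'\ \le\ v\varepsilon^k\big(y(N_{h,k})+\varepsilon\oD_h\big)\ \le\ 2v\varepsilon\oD_h .
\]
Each bracket is non-negative, so $y(N_{h,k})\ge F'-\varepsilon\oD_h$. By \eqref{eq:slope}, $\sigma_g$ has slope at least $v$ on $[0,D_g(2v)]$. The bracket of index $g$ is therefore at least $v\,(D_g(2v)-y(M_g))$, and so $y(M_g)\ge D_g(2v)-2\varepsilon\oD_h$. Since $\varphi(c;M_g)\le\oD_g$, we obtain from \eqref{eq:claim}
\[
\varphi(c;N_{h,k})\ge\min\{F,D_h(v)\}-\sum_{g\ne h}\big(\oD_g-D_g(2v)\big)-2H\varepsilon\oD_h .
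\]

The profile $c$ does not depend on $(h,k)$, so all these bounds apply to the one dispatch $\varphi(c)$. They tend to $\alpha F_{h,k}(\omega)$ as $\varepsilon\to0$, together with $v\to0$ in case (b). Summing them in \eqref{eq:layers} proves the lemma.
\end{proof}

\subsubsection*{Exact emission level}

Proposition~\ref{prop:quota} and Lemmas~\ref{lem:up} and~\ref{lem:low} give our first theorem.

\begin{theorem}\label{thm:unit}
Under Assumption~\ref{ass:lower}, for every $\omega>0$,
\[
\min\{\cE(\varphi):\ \varphi\text{ an $(\alpha,\omega)$-efficient unit design}\}=\alpha\,\Gamma(\omega).
\]
The minimum is attained by the auction with quotas $\alpha F_{h,k}(\omega)$. The welfare and emission guarantees of this auction hold without Assumption~\ref{ass:lower}.
\end{theorem}

\begin{corollary}[The cost of a hard cap]\label{cor:one}
Let $H=1$ and $\Omega>0$.
\begin{itemize}
\item[(i)] For any demand, a quota auction enforces $\Omega$ and is $(\alpha^*,\Omega)$-efficient, where $\alpha^*=\min\{1,\Omega/\Gamma(\Omega)\}$. If the demand is inelastic up to a price ceiling, no unit design that enforces $\Omega$ secures a larger fraction.
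\item[(ii)] The infimum of $\alpha^*$ over all peaks and all fleets of ratio $R$ is $1/(1+\ln R)$.
\item[(iii)] $\alpha^*<1$ as soon as $m\ge2$ and some dispatch emits more than $\Omega$.
\end{itemize}
\end{corollary}

\begin{proof}
Point (i) follows from Theorem~\ref{thm:unit}. For (ii), we have $F_{1,k}(\Omega)\le\Omega/\eta_k$, with equality when the capacities and the peak are large. Hence
\begin{equation}\label{eq:harm}
\frac{\Gamma(\Omega)}{\Omega}\le1+\sum_{k=1}^{m-1}\Big(1-\frac{\eta_{k+1}}{\eta_k}\Big)\le1+\ln R .
\end{equation}
If $R=1$, the second inequality is an equality. If $R>1$ and the rates are in geometric progression, the middle term is $1+(m-1)(1-R^{-1/(m-1)})$, which tends to $1+\ln R$ as $m\to\infty$.

For (iii), fill the market from the dirtiest unit downward. Carried to its end, this procedure maximizes emissions, so it exceeds $\Omega$. Stop it at the dispatch $y$ that emits exactly $\Omega$. Then $y(N)<\oD_1$, some unit of rate $\eta_1$ runs, and some unit of rate $\eta_m$ has spare capacity. Moving a small amount of emissions from the first to the second increases $y(N_{1,m})$. Thus $F_{1,k}(\Omega)\ge y(N_{1,k})$ for all $k$, strictly for $k=m$, and $\Gamma(\Omega)>e\cdot y=\Omega$.
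\end{proof}

For instance, take ample coal and gas capacities, with rates $1$ and $0.4$ t/MWh, a large peak, and $\Omega=100$ t. Then $\Gamma(\Omega)=160$ t and $\alpha^*=5/8$. The optimal quotas are $62.5$ MWh for coal and $156.25$ MWh for coal and gas together.

\begin{corollary}[No pooling over hours]\label{cor:pool}
Suppose that emission-free capacity covers the peak of each market, and that no single market can emit more than $\omega$. Then the emission level of every $(1,\omega)$-efficient unit design equals the maximum of $e\cdot q$ over all dispatches.
\end{corollary}

\begin{proof}
Here $F_{h,k}(\omega)=\min\{\kappa(N_{h,k}),\oD_h\}$, which bounds $q(N_{h,k})$ for every dispatch $q$. Thus $\Gamma(\omega)\ge e\cdot q$ by \eqref{eq:layers}, and Lemma~\ref{lem:low} applies.
\end{proof}

The second hypothesis describes a yearly cap over hourly markets. In that setting, a unit design that never loses welfare guarantees no reduction of emissions at all.

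\subsection{Coupled market design with portfolio bids}\label{sec:port}

The proof of Lemma~\ref{lem:low} uses many overlapping portfolios. We now fix the ownership, and show that the loss becomes independent of $R$ and $H$.

\begin{theorem}\label{thm:port}
Let $\Omega>0$.
\begin{itemize}
\item[(i)] For any markets satisfying Assumption~\ref{ass:demand}, any units and any ownership, some portfolio design enforces $\Omega$ and is $(1-1/\sqrt2,\Omega)$-efficient.
\item[(ii)] Suppose that prices are exogenous, meaning that each $D_h$ equals $\oD_h\ge\kappa(M_h)$ up to a price $v_h>0$ and vanishes above it. Then some portfolio design enforces $\Omega$ and is $(R/(2R-1),\Omega)$-efficient.
\item[(iii)] For each $R>1$, there is an instance of (ii), with one market, one producer and two units, in which no portfolio design that enforces $\Omega$ secures a fraction above $R/(2R-1)$. In particular, the constant in (i) cannot exceed $1/2$.
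\end{itemize}
\end{theorem}

\subsubsection*{General demands through personal taxes}

Split the cap as $\Omega=\gamma+a$, where $\gamma=(\sqrt2-1)\Omega$ and $a=(2-\sqrt2)\Omega$. Then $\gamma\le a$ and
\begin{equation}\label{eq:const}
\frac{\gamma+\Omega}{\gamma}=\frac{2\Omega}{a}=2+\sqrt2=\frac1{1-1/\sqrt2}.
\end{equation}
Given the asks $b$, define the following maxima over dispatches:
\begin{align*}
L_S(t)&=\max\{W_b(q)-t\,e\cdot q:\ q=0\text{ outside }S\},\\
f_j(\omega)&=\max\{W_b(q):\ q=0\text{ outside }S_j,\ e\cdot q\le\omega\},\\
T_j&=\max\{q(S_j):\ q=0\text{ outside }S_j,\ e\cdot q\le a,\ q\text{ viable for }b\}.
\end{align*}
The three feasible sets are compact and contain $0$. The function $L_S$ is continuous, non-negative and non-increasing. There is therefore a unique $\tau_j\ge0$ such that
\[
L_{N\setminus S_j}(\tau_j)=\gamma\,\tau_j .
\]
This is the \emph{personal tax} of $j$. It does not depend on the asks of $j$, and it is non-increasing in the asks of its rivals. We call $j$ \emph{large} if $f_j(a)\ge a\tau_j$.

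\begin{lemma}\label{lem:alone}
For each $j$ there is a viable dispatch $y^j$, zero outside $S_j$, such that $y^j(S_j)=T_j$, $e\cdot y^j\le\Omega$ and $W_b(y^j)\ge f_j(\gamma)$.
\end{lemma}

The proof is in Appendix~\ref{app:alone}.

\begin{definition}[The personal tax design]
If some producer is large, select the large producer $j$ of least index and set $\varphi(b)=y^j$. Otherwise, for $u\in[1,2]$, let $x^u$ be the merit order dispatch for the taxed asks $b_i+u\tau_je_i$ $(i\in S_j,\ 1\le j\le J)$, and set $\varphi(b)=\int_1^2x^u\,du$.
\end{definition}

The integral exists, since the order of the units changes finitely often with $u$ and the demands are monotone. The following three lemmas prove Theorem~\ref{thm:port}(i).

\begin{lemma}\label{lem:cap}
The personal tax design enforces $\Omega$, and $\varphi(b;S_j)\le T_j$ for all $j$.
\end{lemma}

\begin{proof}
If some producer is large, apply Lemma~\ref{lem:alone}. Suppose that none is. Then all the $\tau_j$ are positive.

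Let $z$ be the restriction of $x^u$ to $S_j$. It is viable for the taxed asks, so $W_b(z)\ge\tau_j\,e\cdot z$. If $e\cdot z\ge a$, scaling $z$ by $a/(e\cdot z)$ would give $f_j(a)\ge a\tau_j$. Hence $e\cdot z<a$. Since $z$ is also viable for $b$, we have $z(S_j)\le T_j$. Integrating in $u$, we see that each producer emits at most $a$ and sells at most $T_j$.

For a dispatch $q$, put $\theta(q)=\sum_l\tau_l\sum_{i\in S_l}e_iq_i$. Let $j$ have the least personal tax, so that $\theta(q)\ge\tau_j\,e\cdot q$. Let $w^u$ be the merit order dispatch obtained from the taxed asks by raising those of $j$ to a price at which all demands vanish. By Proposition~\ref{prop:quota}, $w^u\ge x^u$ outside $S_j$, and $w^u$ attains
\[
\Phi(u)=\max\{W_b(q)-u\,\theta(q):\ q=0\text{ on }S_j\}.
\]
The function $\Phi$ is convex and non-negative, and $-\theta(w^u)$ is a subgradient at $u$. Thus
\[
\tau_j\int_1^2e\cdot w^u\,du\le\int_1^2\theta(w^u)\,du=\Phi(1)-\Phi(2)\le L_{N\setminus S_j}(\tau_j)=\gamma\tau_j .
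\]
The rivals of $j$ together emit at most $\gamma$, and the total is at most $\gamma+a=\Omega$.
\end{proof}

\begin{lemma}
The personal tax design is a portfolio design.
\end{lemma}

\begin{proof}
Let $j$ raise its asks, so that $b$ becomes $b'$. Then $\tau_j$ is unchanged, and $f_j$ and $T_j$ do not increase. For a rival $l$, the function $f_l$ is unchanged and $\tau_l$ does not increase. Hence a rival that is large at $b$ is large at $b'$, and $j$ is large at $b'$ only if it is large at $b$.

If a rival is selected at $b$, it follows that a rival is selected at $b'$. Whenever a rival is selected at $b'$, producer $j$ sells nothing there, and \eqref{eq:dom} holds.

If $j$ is selected at $b$, Lemma~\ref{lem:cap} gives $\varphi(b';S_j)\le T_j(b')\le T_j(b)=\varphi(b;S_j)$.

In the remaining case, nobody is large at $b$ or at $b'$. Fix $u$. From $b$ to $b'$, the taxed asks of the rivals fall and those of $j$ rise. Make these two changes one after the other. By Proposition~\ref{prop:quota}(ii), neither increases $x^u(S_j)$. It remains to integrate in $u$.
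\end{proof}

\begin{lemma}
The personal tax design satisfies $V_b(\Omega)\le(2+\sqrt2)\,W_b(\varphi(b))$ for all $b$.
\end{lemma}

\begin{proof}
\emph{a) Nobody is large.} The dispatch $x^u$ attains $\Psi(u)=\max_q\{W_b(q)-u\,\theta(q)\}$. This function is convex and non-increasing, with subgradient $-\theta(x^u)$ at $u$. Since $W_b(x^u)=\Psi(u)+u\,\theta(x^u)\ge\Psi(2)+\theta(x^u)$, concavity of $W_b$ gives
\[
W_b(\varphi(b))\ge\Psi(2)+\int_1^2\theta(x^u)\,du=\Psi(1).
\]
Let $l$ have the greatest personal tax. Then $\Psi(1)\ge L_N(\tau_l)\ge L_{N\setminus S_l}(\tau_l)=\gamma\tau_l$. Therefore
\[
V_b(\Omega)\le L_N(\tau_l)+\tau_l\,\Omega\le\frac{\gamma+\Omega}{\gamma}\,\Psi(1),
\]
and we conclude with \eqref{eq:const}.

\emph{b) Producer $j$ is selected.} The function $f_j$ is concave, non-decreasing and non-negative on $[0,\infty)$. A supporting line at $\gamma$ provides $A,B\ge0$ such that $f_j(\omega)\le A+B\omega$ for all $\omega\geq0$, with equality at $\gamma$. Since $j$ is large, $\tau_j\le A/a+B$.

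Split a dispatch attaining $V_b(\Omega)$ into its part on $S_j$, with emissions $E$, and the rest, with emissions at most $\Omega-E$. By subadditivity,
\begin{align*}
V_b(\Omega)&\le f_j(E)+L_{N\setminus S_j}(\tau_j)+\tau_j(\Omega-E)\\
&\le A+BE+(A/a+B)(\gamma+\Omega-E)\ \le\ \frac{2\Omega}{a}\,A+\frac{\gamma+\Omega}{\gamma}\,B\gamma .
\end{align*}
By \eqref{eq:const}, the right-hand side equals $(2+\sqrt2)f_j(\gamma)$, and Lemma~\ref{lem:alone} ends the proof.
\end{proof}

\subsubsection*{Exogenous prices}

The idea is to grant each producer the sales it could obtain by overbidding, on top of the efficient dispatch. The first step, which bounds the use of the cap after a deviation, follows \cite[Lemma 3.1]{CKK}.

\begin{proof}[Proof of Theorem~\ref{thm:port}(ii)]
Here $W_b(q)=\sum_h\sum_{i\in M_h}(v_h-b_i)q_i$. Call $i\in M_h$ \emph{eligible} if $b_i\le v_h$. Let $x(b)$ run the eligible emission-free units at capacity, and fill the other eligible units by decreasing $(v_h-b_i)/e_i$, with ties in a fixed order, until the cap is reached. This dispatch attains $V_b(\Omega)$, and the map $x(\cdot)$ takes finitely many values.

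Suppose that $j$ raises its asks. Each emitting unit of a rival is then preceded by a smaller set of units, so the rivals emit no less. Total emissions are the minimum of $\Omega$ and the eligible emission capacity, so they do not increase. Hence the emissions of $j$ do not increase.

Fix $b$ and $j$. Among the profiles $b'\ge b$ that equal $b$ outside $S_j$, choose one that maximizes the sales of $j$ in $x(b')$. Call this maximum $Q_j(b)$; it is non-increasing in the asks of $j$. Let $x$ and $z$ be the restrictions of $x(b)$ and $x(b')$ to $S_j$, and put $s=(z-x)^+$ and $d=(x-z)^+$. We have $s(S_j)\ge d(S_j)$, and we have just shown that $e\cdot s\le e\cdot d$. The vector $s$ is supported on emitting units that are eligible at $b$. Thus
\[
\eta_m\,s(S_j)\le e\cdot s\le e\cdot d\le\eta_1\,d(S_j).
\]
Set $\lambda=1-d(S_j)/s(S_j)$, or $\lambda=0$ if $s=0$. Then $0\le\lambda\le1-1/R$. Give $j$ the dispatch $x+\lambda s$. It respects the capacities, has volume $Q_j(b)$, and has no less welfare than $x$. Since $e\cdot s\le e\cdot d\le e\cdot x$, it emits at most $(2-1/R)\,e\cdot x$.

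Doing this for every $j$ defines a $(1,\Omega)$-efficient portfolio design with emission level at most $(2-1/R)\Omega$. Multiply it by $R/(2R-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:port}(iii)]
Let one producer own two units, with rates $R$ and $1$ and capacity $\Omega$ each, in a market with an exogenous price and peak $2\Omega$. Then $\Gamma(\Omega)=(2-1/R)\Omega$. Consider case (a) of the proof of Lemma~\ref{lem:low}. For $k=1$ we have $b=c$, and for $k=2$ we have $S=N$. The proof thus uses \eqref{eq:dom} only for the actual portfolio, and it gives $\alpha(2-1/R)\Omega\le\Omega$.
\end{proof}

This last example has a single player. By Remark~\ref{rem:rev}, its conclusion holds for any mechanism in which admissible actions shrink as costs rise and the producer plays an optimal one.

\section{Conclusion}

For share-maximizing producers, marginal cost bidding remains dominant under nested quotas on MWh, although it does not under an efficiently allocated cap on tonnes. Under Assumption~\ref{ass:lower}, such quotas are optimal among all designs that ignore ownership, and \eqref{eq:Gamma} measures their performance from public data alone. Knowledge of the portfolios replaces a logarithmic loss by a constant one, even when many hours share a cap.

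Two questions remain open. For general demands, we have only located the best constant for portfolio designs between $1-1/\sqrt2$ and $1/2$. Moreover, a guarantee with $\alpha<1$ may leave valuable demand unserved. We do not know whether, for general demands, a portfolio design can always reach the full welfare $V_b(\omega)$ with emissions at most a universal constant times $\omega$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:quota}}\label{app:quota}

The markets are cleared separately. In parts A to C we work in one of them and drop the index $h$.

\medskip\noindent{\bf A. A formula for the sales.}
Let $P$ be the set of vectors $0\le y\le\kappa$ that meet the quotas. Put $N_0=\emptyset$, $G_0=0$ and
\[
\rho(S)=\min_{0\le k\le m}\{G_k+\kappa(S\setminus N_k)\}.
\]
Then $y(S)\le\rho(S)$ for all $y\in P$. The function $\rho$ is non-decreasing and $\rho(\emptyset)=0$. It is submodular, because for $k\le l$
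\[
\kappa(S\setminus N_k)+\kappa(S'\setminus N_l)\ge\kappa((S\cap S')\setminus N_k)+\kappa((S\cup S')\setminus N_l).
\]

First run the auction without the demand constraint, and stop after an initial segment $S$ of the order. Let $k\ge0$ be the largest index whose quota is then exhausted. A unit of $S\setminus N_k$ belongs only to quotas that are not exhausted, so it has sold its whole capacity. The volume sold is thus $G_k+\kappa(S\setminus N_k)\ge\rho(S)$, and so it equals $\rho(S)$.

Now restore the demand. Number the units in their order, and put $r_l=\rho(\{1,\dots,l\})$, $r_0=0$ and $d_l=D(b_l)$. The sequence $r_l$ is non-decreasing and $d_l$ is non-increasing. Unit $l$ sells $r_l-r_{l-1}$ as long as $r_l\le d_l$. The first unit with $r_l>d_l$, if there is one, sells $(d_l-r_{l-1})^+$, and the later ones sell nothing. Writing $B_i$ for the set of units that precede $i$, we obtain
\begin{equation}\label{eq:sales}
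\varphi_i(b)=\Big(\min\big\{\rho(B_i\cup\{i\})-\rho(B_i),\ D(b_i)-\rho(B_i)\big\}\Big)^+ .
\end{equation}
Put $\rho_p=\rho(\{i:b_i\le p\})$. The same description shows that the total volume is
\begin{equation}\label{eq:total}
X=\max_{p\ge0}\ \min\{\rho_p,D(p)\},
\end{equation}
and that the units asking at most $p$ sell $\min\{\rho_p,X\}$ together.

\medskip\noindent{\bf B. Proof of (i).}
The last running unit has the highest ask among running units, and it leaves the total within the demand at that ask. Hence $\varphi(b)$ is viable.

Let $y\in P$ have total volume $Y$. The units asking more than $p$ sell at least $(Y-\rho_p)^+$, and $b\cdot y=\int_0^\infty y(\{i:b_i>p\})\,dp$. Therefore
\[
W_b(y)\le\int_0^\infty\big(\min\{Y,D(p)\}-(Y-\rho_p)^+\big)\,dp\le\int_0^\infty\min\{\rho_p,D(p)\}\,dp .
\]
For $y=\varphi(b)$, the first inequality is an equality by part A. The second is an equality provided $X$ lies between $\rho_p$ and $D(p)$ for every $p$. By \eqref{eq:total}, $X\ge\min\{\rho_p,D(p)\}$. Also, $\min\{\rho_{p'},D(p')\}$ is at most $\rho_p$ for $p'\le p$, and at most $D(p)$ for $p'\ge p$. Hence $X\le\max\{\rho_p,D(p)\}$, as required.

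\medskip\noindent{\bf C. Proof of (ii).}
When asks rise, no $\rho_p$ increases, so by \eqref{eq:total} the total volume does not increase. If the ask of $i$ is unchanged, the set $B_i$ can only shrink. By submodularity and monotonicity of $\rho$, neither term in the minimum \eqref{eq:sales} decreases. If only the asks in $S$ rise, we subtract the sales outside $S$ from the total and obtain \eqref{eq:dom}.

\medskip\noindent{\bf D. Proof of (iii).}
By \eqref{eq:dom}, marginal cost bidding is dominant, and no coalition can increase its joint sales by deviating from it. Let $b\ge c$ be a Nash equilibrium, and let $b^j$ be obtained from $b$ by resetting the asks of $j$ to its costs. The equilibrium condition and (ii) give
\[
\varphi(b;S_j)\ge\varphi(b^j;S_j)\ge\varphi(c;S_j).
\]
By (ii) we also have $\varphi(b;N)\le\varphi(c;N)$. Equality therefore holds for every $j$.\qed

\subsection{Proof of Lemma~\ref{lem:alone}}\label{app:alone}

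Let $x$ attain $f_j(\gamma)$ and let $z$ attain $T_j$. The dispatch $x$ is viable. Indeed, if $x_i>0$ and $x(M_h)>D_h(b_i)$ for some $i\in M_h$, then $b_i>0$, and by \eqref{eq:slope} a small reduction of $x_i$ would increase welfare. Since $\gamma\le a$, it follows that $x(N)\le T_j=z(N)$. We can therefore choose volumes $Y_h$ such that
\[
x(M_h)\le Y_h\le\max\{x(M_h),z(M_h)\},\qquad\sum_hY_h=T_j .
\]
In a market where $Y_h=x(M_h)$, set $y^j=x$.

In any other market we have $x(M_h)<Y_h\le z(M_h)$. There, let $y^j$ produce $Y_h$ at least cost, by filling the capacities $\max\{x_i,z_i\}$ in order of increasing ask. Let $p$ be the highest ask among the units of this market that run in $z$. These units can supply $Y_h$ on their own, so $y^j$ uses no ask above $p$. Since $Y_h\le z(M_h)\le D_h(p)$, the dispatch $y^j$ is viable in this market.

One way to produce $Y_h$ is to add part of $(z-x)^+$ to $x$. The cost of $y^j$ in this market thus exceeds that of $x$ by at most $p\,(Y_h-x(M_h))$. By \eqref{eq:slope}, $U_h$ increases by at least this amount.

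Summing over the markets gives $W_b(y^j)\ge W_b(x)=f_j(\gamma)$. Finally, $y^j\le x+z$, so $e\cdot y^j\le\gamma+a=\Omega$.\qed

\end{document}
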